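# Randomized Block Krylov Methods and the Exact SVD of a Nearby Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Musco and Musco proved that randomized Block Krylov Iteration finds a nearly optimal partial SVD of any matrix in $O(\log d/\sqrt\epsilon)$ iterations, while Simultaneous Iteration needs $O(\log d/\epsilon)$. Their guarantees measure captured variance. We ask whether the speedup survives when accuracy is measured by *backward error*, the distance to a matrix for which the output is exact. This is the measure behind the residual tests that eigensolvers use to stop.

It does not. With the iteration count fixed in advance, Block Krylov Iteration needs $\Theta(\log d/\epsilon)$ iterations, just like Simultaneous Iteration. With a residual test, it stops after $\Theta((\log d/\epsilon)^{2/3})$ iterations in the worst case. To our knowledge, this rate is new even for the single vector Lanczos method.

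The loss comes entirely from the final Rayleigh–Ritz step. A different post-processing of the same subspace restores the $O(\log d/\sqrt\epsilon)$ rate. Its output is exact for a matrix $A(I+F)$ with $\|F\|_2\le\epsilon$. Consequently, *every* singular value of the approximation error is within $(1+\epsilon)$ of optimal, and one run is nearly optimal in all unitarily invariant norms. None of our bounds depends on singular value gaps or condition numbers.

## 1 Introduction

Let $A=U\Sigma V^T\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, left singular vectors $u_1,u_2,\dots$, and rank $r>k$. Write $M=AA^T$ and $\lambda_i=\sigma_i^2$, and let $A_k$ be a best rank $k$ approximation to $A$. A partial SVD algorithm returns $Z=[z_1,\dots,z_k]$ with orthonormal columns. Musco and Musco [1] judge $Z$ by three guarantees:

$$\text{Frobenius Norm Error:}\qquad \|A-ZZ^TA\|_F\le(1+\epsilon)\|A-A_k\|_F,\tag{1}$$

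$$\text{Spectral Norm Error:}\qquad \|A-ZZ^TA\|_2\le(1+\epsilon)\|A-A_k\|_2,\tag{2}$$

$$\text{Per Vector Error:}\qquad |\sigma_i^2-z_i^TMz_i|\le\epsilon\sigma_{k+1}^2\quad\text{for all } i\le k.\tag{3}$$

None of these requires $z_i$ to be close to $u_i$, which is why they can be met without singular value gaps. Numerical analysis has an older measure of accuracy with the same virtue:

$$\text{Backward Error:}\qquad z_1,\dots,z_k\text{ are top $k$ left singular vectors of some }A+E,\quad\|E\|_2\le\epsilon\sigma_{k+1}.\tag{4}$$

We write $\beta(Z)$ for the least $\epsilon$ for which (4) holds. If $A$ is uncertain at this level, then $Z$ may be the exact answer.

Backward error also matters for running time. Guarantees (1)–(3) refer to unknown singular values, so solvers instead monitor the residual
$$R=(I-ZZ^T)MZ$$
and stop when it is small. The residual is the computable part of the backward error (Lemma 2). So we ask:

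> How many iterations do the algorithms of [1] need to reach backward error $\epsilon$ on an arbitrary matrix? Is Block Krylov Iteration still quadratically faster?

### 1.1 Prior Work

Gap independent analysis of randomly started Lanczos goes back to Kuczyński and Woźniakowski [2], with lower bounds by Urschel [3]. For low-rank approximation, Simultaneous Iteration was analyzed in [4, 5] and Block Krylov Iteration in [1]. Later work gives explicit constants [6], Schatten $p$-norm bounds for $p\ge1$ [7, 8], and bounds for small blocks [9, 10]. These results concern eigenvalues, angles and approximation error. They do not determine when a residual test is passed.

For (2), the cost of Block Krylov Iteration is essentially optimal. In high dimension, every algorithm needs $\Omega(\log d/\sqrt\epsilon)$ matrix-vector products when $k=1$ [11], and $\tilde\Omega(k/\sqrt\epsilon)$ in general [12].

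Less is known about the individual singular values of $A-ZZ^TA$. Strong rank-revealing QR controls all of them, but only up to polynomial factors [13]. Gu's rank-revealing bounds for subspace iteration control the largest [14]. Saibaba's bounds in general unitarily invariant norms depend on a gap [15].

## 2 Our Results

Let $Q$ be an orthonormal basis of a subspace $\mathcal K$. The *Ritz values* $\theta_1\ge\theta_2\ge\cdots$ of $\mathcal K$ are the eigenvalues of $Q^TMQ$. Its *Ritz vectors* are the corresponding eigenvectors multiplied by $Q$. Draw $\Pi\sim\mathcal N(0,1)^{d\times k}$ and set
$$\mathcal K_q=\operatorname{span}[A\Pi,\ MA\Pi,\ \dots,\ M^qA\Pi].$$
The two algorithms of [1] are as follows.

> **Algorithm 1 (Simultaneous Iteration).** Return the Ritz vectors of $\operatorname{span}(M^qA\Pi)$.
>
> **Algorithm 2 (Block Krylov Iteration).** Return the top $k$ Ritz vectors of $\mathcal K_q$.

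### 2.1 Faster Algorithm

We show that Algorithm 2 loses its advantage under (4), although $\mathcal K_q$ always contains a good solution. The following method finds one. Here $T_m$ is the Chebyshev polynomial of degree $m$.

> **Algorithm 3 (Filtered Block Krylov Iteration).**
> 1. Compute the $k$th Ritz value $\theta_k$ of $\mathcal K_q$.
> 2. Set $\alpha=(1-\epsilon/128)\,\theta_k$.
> 3. Form $Y=M\,T_{q-1}(2M/\alpha-I)\,A\Pi$.
> 4. Return the Ritz vectors of $\operatorname{span}(Y)$.

Steps 2–4 need no further access to $A$ (Section 5).

### 2.2 Stronger Guarantees

Algorithm 3 achieves more than (4). Let $N=\sum_i\min(\lambda_i,\lambda_{k+1})\,u_iu_i^T$. We prove

$$\text{Relative Backward Error:}\qquad z_1,\dots,z_k\text{ are top $k$ eigenvectors of some }M+\Delta,\quad-\epsilon N\preceq\Delta\preceq\epsilon N.\tag{5}$$

This perturbation is small compared with $\lambda_{k+1}$, and also compared with $M$ in every direction. Up to a factor of two in $\epsilon$, guarantee (5) implies (1)–(4). It also implies a counterpart of (3) for the rest of the spectrum:

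$$\text{Per Value Tail Error:}\qquad\sigma_j(A-ZZ^TA)\le(1+\epsilon)\,\sigma_j(A-A_k)\quad\text{for all } j.\tag{6}$$

Hence a single $Z$ is within $(1+\epsilon)$ of optimal in every unitarily invariant norm, and in the Schatten quasi-norms with $p<1$.

### 2.3 Main Result

**Theorem 1 (Main Theorem).** *Let $\epsilon\in(0,1)$ and $L=\log(d/\epsilon)$. For every $A$, the following hold with probability $99/100$.*

1. *Algorithm 3 with $q=\Theta(L/\sqrt\epsilon)$ and Algorithm 1 with $q=\Theta(L/\epsilon)$ satisfy all of (1)–(6).*
2. *Algorithm 2 with $q=\Theta(L/\epsilon)$ satisfies (4).*
3. *One of the first $O((L/\epsilon)^{2/3}+L/\sqrt\epsilon)$ iterates of Algorithm 2 passes the test $\|R\|_F\le\epsilon\sqrt k\,\sigma_{k+1}^2$. One of the first $O(k^{1/3}(L/\epsilon)^{2/3}+L/\sqrt\epsilon)$ iterates satisfies (4).*

*For small $\epsilon$ and $(k/\epsilon)^C\le d\le e^{1/\sqrt\epsilon}$, the bounds for Algorithms 1 and 2 are tight up to absolute constants, except possibly for the factor $k^{1/3}$. Moreover, Algorithm 2 can violate (6) by a factor exponential in $q$.*

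The upper bounds are Theorems 10, 12 and 13. The lower bounds are in Section 8. In the stated range of $d$, the worst case iteration counts are:

| Method | Iterations | Achieves (5) and (6) |
|---|---|---|
| Simultaneous Iteration | $\Theta(\log d/\epsilon)$ | yes |
| Block Krylov, $q$ fixed in advance | $\Theta(\log d/\epsilon)$ | no |
| Block Krylov, until the residual test is passed | $\Theta((\log d/\epsilon)^{2/3})$ | not claimed |
| Filtered Block Krylov | $O(\log d/\sqrt\epsilon)$ | yes |

By Weyl's inequality, (4) implies (2) with $2\epsilon$. So [11, 12] show that Algorithm 3 uses an optimal number of products for $k=1$, and a number optimal up to logarithms in general. We do not know whether the factor $k^{1/3}$ is needed. All statements assume exact arithmetic.

### 2.4 Comparison to Classical Bounds

The link between residuals and backward error is classical [16]. So is the observation that Ritz vectors need not minimize the residual, which led to Kuczyński's minimal residual algorithm [17] and Jia's refined Ritz vectors [18]. The analysis in [17] is for a worst case start vector, where the best residual is of order $1/q$. Rayleigh–Ritz is usually regarded as reliable for extreme eigenvalues of symmetric matrices (see [19]). Theorem 1 shows that it can cost a polynomial factor even there.

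Several ingredients are borrowed.

- Chebyshev filtering on an interval chosen from Ritz values goes back to Rutishauser [20].
- Separating the spectrum around a narrow window is central to [1] and to LazySVD [7]. For $k=1$, such a separation immediately gives a small residual. Our addition is the relative guarantee (5) for all $k$.
- The averaging in Section 7 parallels Nesterov's method for making gradients small [21] and a result of Chen and Meurant for linear systems [22].
- Our hard instances prescribe spectral weights, in the spirit of Scott [23], and realize them through multiplicities, as in [3, 11].

## 3 Background and Intuition

### 3.1 Variance Versus Residual

Take $k=1$ and $\lambda_1=1$. A unit vector can lose $\epsilon$ variance in two ways. It can spread its mass over eigenvalues within $\epsilon$ of the top, which gives residual $O(\epsilon)$. Or it can put mass $\epsilon$ on a distant eigenvalue, which gives residual about $\sqrt\epsilon$.

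Rayleigh–Ritz maximizes variance, so it does not distinguish these cases. After $q$ iterations it has lost about $(\log d/q)^2$ variance, and its residual can be as large as $\log d/q$.

### 3.2 Why Stopping Helps

A residual of size $\rho$ raises the Ritz value by about $\rho^2$ at the next iteration. Between iterations $q$ and $2q$, only $(\log d/q)^2$ variance remains to be gained. So some iteration in this range has $\rho^2\lesssim\log^2d/q^3$. This is tight when the Ritz value climbs at a steady rate.

### 3.3 Why Filtering Helps More

In [1], a Chebyshev polynomial serves only to show that $\mathcal K_q$ contains a good subspace. That subspace nearly contains every eigenvector above a narrow window around $\lambda_{k+1}$, and is nearly orthogonal to every eigenvector below it. Flattening the window therefore makes it almost exactly invariant. Algorithm 3 uses Rayleigh–Ritz to locate the window and then applies the polynomial.

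## 4 Preliminaries

Unmarked norms are spectral or Euclidean. The letters $c,C$ denote positive absolute constants.

### 4.1 Residuals and Backward Error

If $Z$ consists of Ritz vectors with values $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$, then $Z^TMZ=\Theta$ and $R=MZ-Z\Theta$.

**Lemma 2.** *For such $Z$ with $\theta_k>0$,*
$$\beta(Z)\,\sigma_{k+1}\le\|R\|/\sqrt{\theta_k}+\max\{0,\ \|A-ZZ^TA\|-\sqrt{\theta_k}\}.$$
*Conversely, if $\sigma_1=\sigma_{k+1}$ and $\beta(Z)\le\epsilon\le1$, then $\|R\|\le3\epsilon\sigma_1^2$.*

*Proof.* Let $\rho$ be the maximum above. The matrix $W=A^TZ\Theta^{-1/2}$ has orthonormal columns. Put $\tilde A=A-R\Theta^{-1/2}W^T+\rho ZW^T$. Then
$$\tilde AW=Z(\Theta^{1/2}+\rho I),\qquad \tilde A^TZ=W(\Theta^{1/2}+\rho I).$$
The remaining part of $\tilde A$ is $(I-ZZ^T)A(I-WW^T)$, whose norm is at most $\sqrt{\theta_k}+\rho$. So $Z$ holds top singular vectors of $\tilde A$.

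For the converse, (4) gives $R=(I-ZZ^T)(M-(A+E)(A+E)^T)Z$. Hence $\|R\|\le2\sigma_1\|E\|+\|E\|^2$. ∎

**Lemma 3.** *If (5) holds with $\epsilon\le1/2$, then (1)–(4) and (6) hold with $2\epsilon$. In (4) one may take $E=AF$ with $\|F\|\le\epsilon$.*

*Proof.* Let $\tilde M=M+\Delta$ and $P^\perp=I-ZZ^T$. Since $\|\Delta\|\le\epsilon\lambda_{k+1}$, both $\lambda_i$ and $z_i^TMz_i$ lie within $\epsilon\lambda_{k+1}$ of $\lambda_i(\tilde M)$. This gives (3).

Since $N\preceq M$, we have $(1-\epsilon)M\preceq\tilde M\preceq(1+\epsilon)M$. Therefore
$$\sigma_j(P^\perp A)^2\le\frac{\lambda_j(P^\perp\tilde MP^\perp)}{1-\epsilon}=\frac{\lambda_{k+j}(\tilde M)}{1-\epsilon}\le\frac{1+\epsilon}{1-\epsilon}\,\sigma_{k+j}^2 .$$
This gives (6), and hence (1) and (2).

Finally, write $\Delta=N^{1/2}BN^{1/2}$ with $\|B\|\le\epsilon$, and let $S=A^+\Delta(A^+)^T$. Then $\Delta=ASA^T$. Because $\|A^+N^{1/2}\|\le1$, we have $\|S\|\le\epsilon$ and $\|AS\|\le\epsilon\sigma_{k+1}$. The matrix
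$$F=(I+S)^{1/2}-I=S\big(I+(I+S)^{1/2}\big)^{-1}$$
obeys the same two bounds, and $A(I+F)(I+F)^TA^T=\tilde M$. ∎

### 4.2 Other Tools

The next three lemmas are proved in the Appendix.

**Lemma 4.** *Let $B\succeq aI$ and $\Theta\succeq bI$, with $a,b\ge0$ and $a+b>0$. If $BX+X\Theta=F$, then $\|B^{1/2}X\|\le\|F\|/\sqrt{a+b}$.*

Split the Gaussian matrix $V^T\Pi$ into its first $k$ rows $G_{\rm top}$ and its remaining rows $G_{\rm tail}$. Put $\Gamma=G_{\rm tail}G_{\rm top}^{-1}$, with rows indexed by $j>k$.

**Lemma 5 (Gaussian Start).**

1. *With probability $99/100$, $G_{\rm top}$ is invertible and $\|\Gamma\|_F\le13d^3$. We call this event $\mathcal E$.*
2. *Let $\eta\in(0,1)$. Consider $p$ standard Gaussian matrices $G_x\in\mathbb R^{m_x\times k}$, each with $m_x\ge C\eta^{-2}(k+\log p)$. With probability $99/100$, all of them satisfy $\|G_x^TG_x/m_x-I\|\le\eta$.*

**Lemma 6 (Chebyshev Separation).** *Let $0<\gamma\le1/4$, let $(1-2\gamma)\lambda_k\le\alpha\le(1-\gamma)\lambda_k$, and put $\psi(x)=T_m(2x/\alpha-1)$. If $0\le y\le\lambda_k\le x$ and $x\ge(1+\gamma)y$, then $\psi(x)>0$ and*
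$$|\psi(y)|\le2e^{-m\sqrt\gamma/4}\,\psi(x).$$

## 5 Implementation and Runtimes

Algorithm 2 computes a basis $Q$ of $\mathcal K_q$ and the matrix $H=Q^TMQ$. By [1], it runs in time
$$O(\operatorname{nnz}(A)kq+nk^2q^2+k^3q^3).$$

**Theorem 7.** *Algorithm 3 runs in the same time, with the same products with $A$ and $A^T$.*

*Proof.* By induction, $M^lA\Pi=QH^lQ^TA\Pi$ for $l\le q$. So $Y=Q\hat Y$, where
$$\hat Y=H\,T_{q-1}(2H/\alpha-I)\,Q^TA\Pi.$$
The three term recurrence computes $\hat Y$ in $O(k^3q^3)$ time. Step 4 needs only $H$ and $\hat Y$. The multiplications by $Q^T$ and $Q$ take $O(nk^2q)$ time. ∎

## 6 Error Bounds

Throughout Sections 6 and 7 we assume $\mathcal E$ and rescale so that $\lambda_{k+1}=1$. All remaining arguments there are deterministic. In particular, the filter may depend on $\Pi$.

### 6.1 Main Approximation Lemma

**Lemma 8 (Main Approximation Lemma).** *Let $0<\gamma\le1/2$. Call a pair $i\le k<j$ separated if $\lambda_i\ge(1+\gamma)\lambda_j$. Let $\psi$ be a polynomial with $\psi(\lambda_i)\ne0$ for $i\le k$, and suppose that*
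$$13d^3\,|\psi(\lambda_j)|\le\gamma\,|\psi(\lambda_i)|\quad\text{for all separated pairs.}$$
*Then the Ritz vectors of $\mathcal Y=\operatorname{span}(M\psi(M)A\Pi)$ satisfy (5) with $\epsilon=64\gamma$.*

*Proof.* We work inside the column span of $A$, where $0\prec N\preceq I$, and extend $\Delta$ by zero at the end. Let $P$ be the projector onto $\mathcal Y$. This subspace has the basis
$$y_i=u_i+\sum_{j>k}t_{ji}u_j,\qquad t_{ji}=\Gamma_{ji}\,\frac{\sigma_j^3\,\psi(\lambda_j)}{\sigma_i^3\,\psi(\lambda_i)},\qquad i\le k.$$
Since $\sigma_j\le1\le\sigma_i$, the hypothesis and $\mathcal E$ give
$$\sum_{(i,j)\text{ separated}}(\lambda_it_{ji}/\sigma_j)^2\le\gamma^2.\tag{7}$$

Call an eigenvalue *high* if it is at least $1+\gamma$, and *low* if it is at most $1-\gamma$. A pair $i\le k<j$ is separated whenever $\lambda_i$ is high or $\lambda_j$ is low. Split
$$M-I=D_++D_0-D_-$$
into its high, middle and low parts. Then $D_\pm\succeq0$, $\|D_-\|\le1$, $\|D_0\|\le\gamma$, and $\|N^{-1/2}D_0\|\le2\gamma$.

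**Low eigenvalues.** Let $P_-$ project onto the low eigenvectors. A unit vector in $\mathcal Y$ has the form $\sum_i b_iy_i$ with $\|b\|\le1$. So (7) gives $\|N^{-1/2}P_-P\|\le\gamma$. It follows that
$$\|N^{-1/2}D_-P\|\le\gamma,\qquad\|N^{-1/2}P\|\le\sqrt{(1-\gamma)^{-1}+\gamma^2}\le2.\tag{8}$$
In particular, every matrix $X$ satisfies
$$\|N^{-1/2}(I-P)X\|\le\|N^{-1/2}X\|+2\|X\|\le3\|N^{-1/2}X\|.\tag{9}$$

**High eigenvalues.** Since $(I-P)y_i=0$, we have $(I-P)D_+=(I-P)D_+'$, where
$$D_+'=\sum_{\lambda_i\text{ high}}(\lambda_i-1)(u_i-y_i)u_i^T.$$
By (7), $\|N^{-1/2}D_+'\|\le\gamma$.

**The perturbation.** We have $(I-P)MP=(I-P)(D_+'+D_0-D_-)P$. So (9) gives
$$\|N^{-1/2}(I-P)MP\|\le3(\gamma+2\gamma+\gamma)=12\gamma.$$
Set $\Delta=4\gamma P-(I-P)MP-PM(I-P)$. By (8),
$$\|N^{-1/2}\Delta N^{-1/2}\|\le16\gamma+24\gamma+24\gamma=64\gamma.$$

The matrix $M+\Delta=(PMP+4\gamma P)+(I-P)M(I-P)$ has the Ritz vectors of $\mathcal Y$ as eigenvectors. To see that they are the top ones, note that
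$$P(M-I)P\succeq P(D_0-D_-)P\succeq-2\gamma P,$$
$$(I-P)(M-I)(I-P)\preceq(I-P)(D_++D_0)(I-P)\preceq2\gamma(I-P).$$
So $M+\Delta$ is at least $1+2\gamma$ on $\mathcal Y$ and at most $1+2\gamma$ on its complement. ∎

### 6.2 Error Bounds for Simultaneous and Filtered Iteration

Call a subspace *$\tau$-good* if it contains top $k$ eigenvectors of some symmetric matrix $M+\Delta$ with $\|\Delta\|\le\tau$. By the min-max principle, its Ritz values satisfy
$$\lambda_i\ge\theta_i\ge\lambda_i(M+\Delta)-\tau\ge\lambda_i-2\tau\qquad(i\le k).\tag{10}$$

**Lemma 9.** *If $0<\tau\le1/4$ and $q\ge C\log(d/\tau)/\sqrt\tau$, then $\mathcal K_q$ is $\tau$-good.*

*Proof.* Take $\gamma=\tau/64$, $\alpha=(1-\gamma)\lambda_k$ and $m=q-1$ in Lemma 6. The resulting $\psi$ satisfies the hypothesis of Lemma 8. The subspace $\mathcal Y$ lies in $\mathcal K_q$, and $\|N\|=1$. ∎

**Theorem 10 (Relative Backward Error).** *Algorithm 1 with $q\ge CL/\epsilon$ and Algorithm 3 with $q\ge CL/\sqrt\epsilon$ satisfy (1)–(6).*

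*Proof.* Let $\gamma=\epsilon/128$. By Lemma 3, it suffices to check the hypothesis of Lemma 8 with this $\gamma$.

For Algorithm 1, $\psi(x)=x^{q-1}$. A separated pair has $\psi(\lambda_j)/\psi(\lambda_i)\le(1+\gamma)^{-(q-1)}\le\gamma/(13d^3)$.

For Algorithm 3, apply Lemma 9 with $\tau=\gamma/2$. By (10), $(1-\gamma)\lambda_k\le\theta_k\le\lambda_k$. So $\alpha=(1-\gamma)\theta_k$ lies in the range required by Lemma 6. That lemma bounds the ratio by $2e^{-(q-1)\sqrt\gamma/4}\le\gamma/(13d^3)$. ∎

### 6.3 Error Bounds for Block Krylov Iteration

On any good subspace, Rayleigh–Ritz loses at most a square root.

**Lemma 11.** *Let $\mathcal K$ be $\tau$-good with $0<\tau\le1/4$, and let $Z$ hold its top $k$ Ritz vectors. Then:*

1. *$\|R\|\le5\sqrt\tau$.*
2. *The columns of $R$ with $\theta_i\ge4$ form a matrix of norm at most $4\tau$.*
3. *$\beta(Z)\le2\|R\|+8\tau$.*

*Proof.* Let $\tilde M=M+\Delta$ be the matrix in the definition of goodness. Let $P$ project onto its top $k$ eigenvectors in $\mathcal K$, and let $P_{\mathcal K}$ project onto $\mathcal K$. These projectors commute.

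Put $\mu=\lambda_{k+1}(\tilde M)$, so that $|\mu-1|\le\tau$. Write
$$\tilde M=\mu I+B-D,\qquad B=(\tilde M-\mu I)P\succeq0,\qquad D=(\mu I-\tilde M)(I-P)\succeq0.$$
Since $\tilde M\succeq-\tau I$, we have $\|D\|\le2$.

**Properties 1 and 2.** Let $X=(I-P)Z$. Multiplying $P_{\mathcal K}MZ=Z\Theta$ by $I-P$ and rearranging gives
$$(P_{\mathcal K}DP_{\mathcal K}+\tau I)X+X\big(\Theta-(\mu-\tau)I\big)=2\tau X-(I-P)P_{\mathcal K}\Delta Z.$$
The right side has norm at most $3\tau$, and $\theta_k\ge\mu-\tau$ by (10). Since $P_{\mathcal K}X=X$, Lemma 4 gives $\|D^{1/2}X\|\le3\sqrt\tau$. On the columns with $\theta_i\ge4$ we may take $b=3$ in Lemma 4, which improves the bound to $\sqrt3\,\tau$.

The range of $B$ lies in $\mathcal K$, so
$$R=(I-P_{\mathcal K})MZ=-(I-P_{\mathcal K})(DX+\Delta Z).$$
Hence $\|R\|\le3\sqrt{2\tau}+\tau\le5\sqrt\tau$. For the columns with $\theta_i\ge4$, the bound is $\sqrt6\,\tau+\tau\le4\tau$.

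**Property 3.** Let $Z',\Theta'$ be the remaining Ritz vectors and values of $\mathcal K$. Then $\Theta'\preceq I\preceq(\mu+\tau)I$. Put $X'=PZ'$. Multiplying their Ritz equation by $P$ gives
$$(B+\tau I)X'+X'\big((\mu+\tau)I-\Theta'\big)=2\tau X'+P\Delta Z'.$$
By Lemma 4, $\|B^{1/2}Z'\|\le3\sqrt\tau$.

If $x\perp Z$ is a unit vector, then $P_{\mathcal K}x\in\operatorname{span}(Z')$. So $x^TBx\le9\tau$ and $x^TMx\le1+11\tau$. Thus $\|A-ZZ^TA\|^2\le1+11\tau$. Since $\theta_k\ge1-2\tau$, Lemma 2 finishes the proof. ∎

**Theorem 12 (Fixed Iteration Count).** *Algorithm 2 with $q\ge CL/\epsilon$ satisfies (4).*

*Proof.* Apply Lemmas 9 and 11 with $\tau=\epsilon^2/400$. They give $\beta(Z)\le10\sqrt\tau+8\tau\le\epsilon$. ∎

## 7 Improved Convergence With Adaptive Stopping

Let $Z_t$ and $R_t$ be the output and residual of Algorithm 2 after $t$ iterations.

**Theorem 13 (Best Iterate).** *If $q\ge1$ and $\mathcal K_q$ is $\tau$-good with $0<\tau\le1/4$, then some $t\in[q,2q]$ satisfies*
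$$\|R_t\|_F\le4\sqrt k\,\big(\sqrt{\tau/q}+\tau\big),\qquad\beta(Z_t)\le8\sqrt{k\tau/q}+16\tau.$$
*In particular, part 3 of Theorem 1 holds.*

*Proof.* Fix $t\ge q$, so that $\mathcal K_t$ is also $\tau$-good. Let $\Phi_t=\operatorname{tr}\Theta$ be the sum of its top $k$ Ritz values. Let $R_t'$ be $R_t$ with the columns having $\theta_i\ge4$ set to zero, and let $S=R_t'^TR_t'$. By Lemma 11, $\|S\|\le25\tau\le16$.

The columns of $W=Z_t+R_t'/4$ lie in $\mathcal K_{t+1}$. Using $Z_t^TR_t=0$ and $M\succeq0$, we get
$$W^TW=I+S/16,\qquad W^TMW\succeq\Theta+(R_t^TR_t'+R_t'^TR_t)/4.$$

Partition the indices according to whether $\theta_i\ge4$. Then $W^TW$ is block diagonal, and the block diagonal part of $R_t^TR_t'$ is $S$. By Ky Fan's maximum principle,
$$\Phi_{t+1}\ge\operatorname{tr}\big[(I+S/16)^{-1}(\Theta+S/2)\big]=\Phi_t+\operatorname{tr}\big[(I+S/16)^{-1}S\,(I/2-\Theta/16)\big].$$
The matrix $(I+S/16)^{-1}S\succeq S/2$ is supported on the block where $I/2-\Theta/16\succeq I/4$. Therefore
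$$\Phi_{t+1}-\Phi_t\ge\|R_t'\|_F^2/8.$$

By (10), the total increase in $\Phi$ after step $q$ is at most $2k\tau$. So some $t\in[q,2q]$ has $\|R_t'\|_F^2\le16k\tau/q$. Properties 2 and 3 of Lemma 11 now give both bounds.

For the residual test in Theorem 1, take $\tau=\min\{\epsilon/8,\ \epsilon^2q/64\}$. For (4), take $\tau=\min\{\epsilon/32,\ \epsilon^2q/(256k)\}$. In both cases $\log(d/\tau)=O(L)$. The condition of Lemma 9 then holds at the stated values of $q$. ∎

## 8 Lower Bounds

In this section $\epsilon\le c$ and $d\ge(k/\epsilon)^C$. Each hard matrix is diagonal, is padded with zeros to size $d\times d$, and has $\sigma_1=\sigma_{k+1}$.

We say that an output *fails* if every one of its $k$ vectors has
$$\|Mz_i-\theta_iz_i\|\ge5\epsilon\sigma_1^2.$$
A failing output does not pass the residual test. By Lemma 2, it also violates (4).

For an eigenvalue $x$ of $M$ with multiplicity $m_x$, let $G_x\in\mathbb R^{m_x\times k}$ be the corresponding rows of $\Pi$. Let $z[x]$ be the corresponding block of a vector $z$.

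### 8.1 Fixed Iteration Count

Algorithm 1 fails on a two level spectrum. Let $\gamma=20\epsilon$. Take $m=\lceil Ck\rceil$ eigenvalues equal to $1$, and $\lceil m(1-\gamma)^{-2q-1}\rceil$ equal to $1-\gamma$. This fits in dimension $d$ when $q\le c\log d/\epsilon$.

By Lemma 5, with probability $99/100$, every unit vector in $\operatorname{span}(M^qA\Pi)$ has mass $w\in[1/9,8/9]$ on the first level. Its residual is $\gamma\sqrt{w(1-w)}\ge5\epsilon$.

Algorithm 2 is no better.

**Theorem 14.** *Let $1\le q\le c\log d/\epsilon$.*

1. *There is a matrix, with nonzero singular values in $[1/2,1]$, on which the output of Algorithm 2 fails with probability $99/100$.*
2. *There are a matrix and an index $j$ such that, with probability $99/100$, Algorithm 2 gives*
$$\sigma_j(A-ZZ^TA)\ge\tfrac1{20}(1.2)^q\,\sigma_j(A-A_k)>0.$$

*Proof.* Let $\gamma=(200\epsilon)^2\le1/8$. Let $\ell$ be the increasing affine map from $[1/2,1-\gamma]$ onto $[-1,1]$. Its slope lies between $4$ and $16/3$. Put $\pi(x)=T_q(\ell(x))$.

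The nonzero eigenvalues of $M$ are $1$, the $q$ roots of $\pi$, and one value $\xi\in(0,1/2-\gamma]$. We call the roots of $\pi$ the *bulk*. Define
$$\omega(x)=(x-1)(x-\xi)\pi(x),\qquad a_x=\frac1{x\,m_x\,\omega'(x)^2}.$$
We will choose all multiplicities at least $m=\lceil C(k+\log(q+2))\rceil$, in such a way that
$$\frac\gamma{16}\le\frac{a_1}{a_\xi}=\frac{\xi\,m_\xi\,\pi(\xi)^2}{m_1\,\pi(1)^2}\le\frac\gamma8,\qquad\sum_{x\in\text{bulk}}a_x\le\frac{a_1}8.\tag{11}$$
By Lemma 5, with probability $99/100$, each $W_x=xG_x^TG_x$ lies between $xm_xI/2$ and $2xm_xI$.

**The Krylov space.** Vectors in $\mathcal K_q$ have blocks $z[x]=\sqrt x\,G_xf_x$, where $f_x\in\mathbb R^k$ is the value at $x$ of a vector polynomial of degree at most $q$. There are $q+2$ nodes. So the only constraint is that the highest divided difference vanishes:
$$\sum_xf_x/\omega'(x)=0.\tag{12}$$

Setting $f_x=0$ on the bulk leaves a $k$-dimensional subspace. On it,
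$$\|z[\xi]\|^2/\|z[1]\|^2\le4a_1/a_\xi\le\gamma/2.$$
Hence the top $k$ Ritz values are at least $1-\gamma/2$.

**The Ritz vectors.** Let $(\theta,z)$ be one of the top $k$ Ritz pairs, with $\|z\|=1$. Its residual is orthogonal to $\mathcal K_q$. By (12), there is $v\in\mathbb R^k$ with
$$(x-\theta)W_xf_x=v/\omega'(x)\quad\text{for all }x.$$
If $v=0$, then $f_x=0$ for all $x\ne1$, and (12) forces $z=0$. So $v\ne0$, and thus $\theta<1$.

The squared norm of block $x$ of the residual is
$$\rho_x=(x-\theta)^2\|z[x]\|^2=\frac{v^TW_x^{-1}v}{\omega'(x)^2}\in\big[\tfrac12a_x\|v\|^2,\ 2a_x\|v\|^2\big].$$
Orthogonality of $z$ to its own residual reads
$$\frac{\rho_1}{1-\theta}=\sum_{x\in\text{bulk}}\frac{\rho_x}{\theta-x}+\frac{\rho_\xi}{\theta-\xi}.$$

On the bulk, $\theta-x\ge\gamma/2\ge1-\theta$. By (11), $\sum_{\text{bulk}}\rho_x\le\rho_1/2$. These two facts give
$$\sum_{x\in\text{bulk}}\|z[x]\|^2\le\tfrac12\|z[1]\|^2,\qquad\frac{1-\theta}{\theta-\xi}\ge\frac{\rho_1}{2\rho_\xi}.$$
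The second inequality implies
$$\frac{\|z[\xi]\|^2}{\|z[1]\|^2}=\frac{\rho_\xi}{\rho_1}\Big(\frac{1-\theta}{\theta-\xi}\Big)^2\ge\frac{\rho_1}{4\rho_\xi}\ge\frac\gamma{256}.$$
Thus $1\le(384/\gamma+1)\|z[\xi]\|^2$, and so
$$\|z[\xi]\|\ge\sqrt\gamma/20.\tag{13}$$
Since $\theta-\xi\ge1/2$, the residual has norm at least $\sqrt\gamma/40=5\epsilon$.

**The parameters.** At a bulk node, $|\pi'(x)|\ge4q$, so $|\omega'(x)|\ge4q\gamma^2$. Taking $m_x=m_1\lceil\gamma^{-4}\pi(1)^2\rceil$ on the bulk gives the second condition in (11). We meet the first condition in two ways.

- For part 1, take $\xi=1/2-\gamma$, so that $|\pi(\xi)|=\pi(1)$. Set $m_\xi=m$ and $m_1=\lceil8\xi m/\gamma\rceil$.
- For part 2, set $m_1=m_\xi=m$. For $\xi\le1/4$ we have $|\pi(\xi)|\ge T_q(2)$, while $\pi(1)\le T_q(5/3)$. By continuity, some $\xi\in(0,1/4)$ gives $a_1/a_\xi=\gamma/8$.

In both cases $\pi(1)^2\le e^{7q\sqrt\gamma}$. The total dimension is therefore $O(mq\,\epsilon^{-10}e^{1400q\epsilon})$, which is at most $d$ under our assumptions. This proves part 1.

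**The tail singular values.** In part 2, the bounds $T_q(5/3)\le3^q$ and $T_q(2)\ge(2+\sqrt3)^q/2$ give
$$\sqrt\xi\le\sqrt{\gamma/2}\,(1.2)^{-q}.$$
Let $h$ be the number of eigenvalues that are at least $1/2$, and let $U_h$ hold their eigenvectors. The matrix $U_h^T(I-ZZ^T)U_h$ has $h-k$ eigenvalues equal to $1$. Its other eigenvalues are those of $Z[\xi]^TZ[\xi]$.

Take $j=h-k+1$. By (13), $\sigma_j(A-ZZ^TA)\ge\sqrt{\gamma/2}/20$. On the other hand, $\sigma_j(A-A_k)=\sigma_{h+1}=\sqrt\xi$. ∎

### 8.2 Adaptive Stopping

The previous matrix depends on $q$. We now give one matrix that defeats all early iterations at once, so that no stopping rule can help.

**Theorem 15.** *Suppose also that $d\le e^{1/\sqrt\epsilon}$. There is a matrix, with nonzero singular values in $[1,\sqrt6]$, such that with probability $99/100$ the output $Z_t$ fails for every $t\le c(\log d/\epsilon)^{2/3}$.*

*Proof.* Let
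$$p=\lfloor c(\log d/\epsilon)^{2/3}\rfloor+2,\qquad s=(150\epsilon)^2,\qquad\eta=\sqrt s/100.$$
Then $sp=O(\epsilon)$, so we may assume $sp\le1/10$ and $\eta\le1/100$.

Let $J$ be the $p\times p$ tridiagonal matrix with off-diagonal entries $1$ and diagonal entries $3+sj$, for $j=0,\dots,p-1$. Its eigenvalues $x$ are distinct and lie in $[1,5+sp]$. Let $v_x$ be the unit eigenvectors, with first entries $\sqrt{w_x}>0$. We will give $M$ these eigenvalues, with multiplicities that make Algorithm 2 simulate Lanczos on $J$.

**The weights are not too small.** Rescale $v_x$ to a vector $\phi$ with $\phi_0=1$, and put $\phi_{-1}=0$. Let $a=\min(x-3,2)\in[-2,2]$. Then
$$\phi_{j+1}=(a+\delta_j)\phi_j-\phi_{j-1},\qquad|\delta_j|\le sp.$$
In terms of the Chebyshev polynomials of the second kind,
$$\phi_j=\mathsf U_j(a/2)+\sum_{i<j}\mathsf U_{j-1-i}(a/2)\,\delta_i\phi_i.$$
We have $|\mathsf U_j(a/2)|\le j+1=\mathsf U_j(1)$. Comparing inductively with the case $a=2$, $\delta_i=sp$ gives
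$$|\phi_j|\le\mathsf U_j(1+sp/2)\le(j+1)e^{j\sqrt{sp}}.$$
Hence
$$1/w_x=\|\phi\|^2\le p^3e^{300\epsilon p^{3/2}}.\tag{14}$$

**The matrix.** Give eigenvalue $x$ multiplicity $m_x=\lceil mw_x/x\rceil$, where
$$m=C\eta^{-2}(k+\log p)\big/\min_xw_x.$$
The total dimension is at most $m+p$. For small $c$, the exponential in (14) is at most $\sqrt d$. So $m+p\le d$ under our assumptions.

Write $\sqrt x\,G_x=\sqrt{mw_x}\,O_xS_x$ in polar form, where $O_x$ has orthonormal columns. By Lemma 5 with accuracy $\eta/3$, with probability $99/100$ we have $\|S_x-I\|\le\eta$ for all $x$.

Identify the vector with blocks $O_xf_x$ with $\sum_xv_x\otimes f_x\in\mathbb R^p\otimes\mathbb R^k$. This is an isometry on an invariant subspace of $M$ that contains every $\mathcal K_t$. Under it,
$$M=J\otimes I,\qquad A\Pi=\sqrt m\,S\,(e_0\otimes I),\qquad S=\sum_xv_xv_x^T\otimes S_x.$$
The matrix $S$ is symmetric, commutes with $M$, and satisfies $\|S-I\|\le\eta$. Therefore $\mathcal K_t=S\mathcal L_t$, where
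$$\mathcal L_t=\operatorname{span}(e_0,\dots,e_t)\otimes\mathbb R^k.$$

**The residual.** Fix $t\le p-2$ and one of the top $k$ Ritz pairs $(\theta,z)$ of $\mathcal K_t$, with $\|z\|=1$. Put $\rho=Mz-\theta z$. Let $y=S^{-1}z\in\mathcal L_t$, with blocks $y_0,\dots,y_t$, and set $y_{-1}=y_{t+1}=0$.

We have $My-\theta y=S^{-1}\rho$. Block $t+1$ of this vector is $y_t$, so
$$\|y_t\|\le2\|\rho\|.\tag{15}$$
For $t=0$, this already gives $\|\rho\|\ge\|y\|/2\ge\sqrt s/5$. So assume $t\ge1$.

Since $\rho\perp\mathcal K_t$, blocks $0,\dots,t$ of $S\rho$ vanish. Also $\|S^{-1}-S\|\le3\eta$. Thus
$$y_{j+1}+y_{j-1}+(3+sj-\theta)y_j=b_j\quad(0\le j\le t),\qquad\|b\|\le3\eta\|\rho\|.$$
Take the inner product of equation $j$ with $y_{j+1}-y_{j-1}$, and sum over $j$. The sums telescope. With $\kappa=\sum_jy_j^Ty_{j+1}$, we obtain
$$\|y_t\|^2-\|y_0\|^2-s\kappa\ge-2\|b\|\,\|y\|\ge-7\eta\|\rho\|.\tag{16}$$

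It remains to bound $\kappa$ from below. The test space $S((e_0+e_1)\otimes\mathbb R^k)$ shows that $\theta\ge4(1-\eta)^2/(1+\eta)^2$. Since $S$ commutes with $M$,
$$y^TMy\ge\theta/(1+\eta)^2\ge3.7.$$
On the other hand,
$$y^TMy\le2\kappa+(3+sp)\|y\|^2\le2\kappa+3.2.$$
So $\kappa\ge1/4$. Now (15) and (16) give
$$s/4\le4\|\rho\|^2+7\eta\|\rho\|.$$
This forces $\|\rho\|\ge\sqrt s/5=30\epsilon\ge5\epsilon\sigma_1^2$. ∎

When $(k/\epsilon)^C\le d\le e^{1/\sqrt\epsilon}$, we have $L=\Theta(\log d)$ and $L/\sqrt\epsilon=O((L/\epsilon)^{2/3})$. So the lower bounds of this section match the upper bounds as claimed, which completes the proof of Theorem 1.

## References

[1] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS, 2015.

[2] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

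[3] J. Urschel. Uniform error estimates for the Lanczos method. arXiv:2003.09362.

[4] V. Rokhlin, A. Szlam, and M. Tygert. A randomized algorithm for principal component analysis. *SIAM J. Matrix Anal. Appl.*, 2009.

[5] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[6] J. Tropp and R. Webber. Randomized algorithms for low-rank matrix approximation: design, analysis, and applications. arXiv:2306.12418.

[7] Z. Allen-Zhu and Y. Li. LazySVD: even faster SVD decomposition yet without agonizing pain. NIPS, 2016.

[8] A. Bakshi, K. Clarkson, and D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[9] R. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. SODA, 2024.

[10] T. Chen, E. Epperly, R. Meyer, C. Musco, and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

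[11] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. FOCS, 2023.

[12] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

[13] M. Gu and S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.

[14] M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 2015.

[15] A. Saibaba. Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms. *SIAM J. Matrix Anal. Appl.*, 2019.

[16] B. Parlett. *The Symmetric Eigenvalue Problem.* SIAM, 1998.

[17] J. Kuczyński. On the optimal solution of large eigenpair problems. *J. Complexity*, 1986.

[18] Z. Jia. Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems. *Linear Algebra Appl.*, 1997.

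[19] N. Shao. Stabilizing the Rayleigh–Ritz procedure by randomization. arXiv:2604.01037.

[20] H. Rutishauser. Computational aspects of F. L. Bauer's simultaneous iteration method. *Numer. Math.*, 1969.

[21] Yu. Nesterov. How to make the gradients small. *Optima* 88, 2012.

[22] T. Chen and G. Meurant. Near-optimal convergence of the full orthogonalization method. *Electron. Trans. Numer. Anal.*, 2024.

[23] D. Scott. How to make the Lanczos algorithm converge slowly. *Math. Comp.*, 1979.

[24] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix

### Proof of Lemma 4

The matrix $W=B^{1/2}X$ satisfies $BW+W\Theta=B^{1/2}F$. Let $u,v$ be top left and right singular vectors of $W$. Multiplying by $u^T$ on the left and $v$ on the right gives
$$\|W\|\,(u^TBu+v^T\Theta v)\le(u^TBu)^{1/2}\|F\|\le(u^TBu+v^T\Theta v)^{1/2}\|F\|.$$
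The claim follows because $u^TBu+v^T\Theta v\ge a+b$. ∎

### Proof of Lemma 5

Let $g_1,\dots,g_r$ be the rows of $V^T\Pi$. For $i\le k$, let $\nu_i$ be a unit vector orthogonal to the other $k-1$ rows of $G_{\rm top}$. Then $\Gamma_{ji}=g_j^T\nu_i/g_i^T\nu_i$ is a ratio of independent standard Gaussians. So $\Pr(|\Gamma_{ji}|>t)\le1/t$.

There are at most $d^2/4$ entries. With probability $99/100$, all have magnitude at most $25d^2$. This gives part 1.

For part 2, we use the following bound from [24]. The singular values of an $m\times k$ standard Gaussian matrix with $m\ge k$ lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. Take $t=\sqrt{2\log(200p)}$ and apply a union bound. ∎

### Proof of Lemma 6

Let $g(t)=\operatorname{arccosh}(2t/\alpha-1)$ for $t\ge\alpha$, and let $y'=\max(y,\alpha)$. Then
$$|\psi(y)|\le e^{mg(y')},\qquad\psi(x)\ge e^{mg(x)}/2.$$
Since $x\ge\lambda_k\ge(1+\gamma)\alpha$, we have $x\ge(1+\gamma)y'$.

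For $t\in[y',(1+\gamma)y']$, we have $t\le(1+\gamma)\lambda_k$ and $t-\alpha\le3\gamma\lambda_k$. As $g'(t)=1/\sqrt{t(t-\alpha)}$,
$$g(x)-g(y')\ge\frac{\gamma y'}{\lambda_k\sqrt{3\gamma(1+\gamma)}}\ge\frac{(1-2\gamma)\sqrt\gamma}{\sqrt{3(1+\gamma)}}\ge\frac{\sqrt\gamma}4.$$
This proves the claim. ∎
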